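# Exhaustive Korobov Search versus Subgroup Rank-1 Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-1 lattices with a large minimum toroidal distance are commonly found by exhaustive search over Korobov multipliers. Lyu, Yuan and Tsang gave a closed-form multiplier based on a subgroup, and it tied with the search in more than half of their tests. We ask what distance the search attains in high dimension, and whether the ties persist.

For a prime number $n$ of points in dimension $d$, with $n/d\to\infty$ and $n/d\le(\log n)^{1/2-\eta}$, we prove that the best minimum $l_1$ distance is $\frac d4\big(1-\frac{1+o(1)}{\sqrt n}\big)$. The same law holds for the squared $l_2$ distance, with $d/12$ in place of $d/4$. For $n=4d+1$, the constant $1$ in the numerator becomes $2/3$. Moreover, for every fixed index $(n-1)/2d\ge2$, the subgroup lattice ties with the search only for a set of primes of density zero. All results are unconditional.

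## 1 Introduction

A rank-1 lattice is a quasi-Monte Carlo point set determined by one generating vector. Korobov [8] proposed vectors $(1,a,\dots,a^{d-1})$, so that every multiplier $a$ can be tried. Lyu, Yuan and Tsang [11] avoid this search when $2d\mid n-1$ by taking $a$ of order $2d$. They prove an averaging upper bound on the minimum toroidal distance and show that their lattice attains it when $n=2d+1$. For larger $n$ their evidence is numerical: the closed form matches the search in 44 of 80 cases.

The averaging bound is of Plotkin type [17]. Wood [16] and Guo [4] study the equidistant codes that attain such bounds. Lyu [10] studies integration with multipliers of fixed order. These works do not determine how closely the search approaches the bound when equality fails.

Exponential sums give partial information. Classical estimates [7] bound the gap by $O(\sqrt n)$ for the subgroup lattice and by $O(\sqrt n\log n)$ for any primitive root. The closest argument we know is the interval-sum theorem of the recent preprint [18]. It selects a primitive element of a finite field by passing to characters, smoothing, and treating short sums separately. We use the same outline, which is related to the work of Kowalski and Sawin [9] on paths of exponential sums. We also use the independence of Gauss sums, due to Katz [5] and Rojas-León [13].

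However, for $n\ge4d+1$ the distances in any rank-1 lattice fluctuate by $\gg\sqrt d$ around their mean, so no two-sided estimate can give a smaller gap. We show that the search reaches a gap of order $d/\sqrt n=o(\sqrt d)$. It does so through multipliers whose large fluctuations all lie on the harmless side.

The paper makes the following contributions.

- We construct, for every large prime, primitive roots whose partial cosine sums follow a prescribed path.
- We determine the optimum of the search to second order, with sharp constants, when $n/d$ grows slowly and when $n=4d+1$.
- We deduce that tripling the number of points can increase the best minimum distance.
- We prove that the subgroup lattice of any fixed index $m\ge2$ almost never ties with the search, and that its gap is typically larger by a factor $\gg\sqrt m$.

## 2 Background

Section 2.1 defines the quantities to be compared. Section 2.2 expresses them through Gauss sums.

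### 2.1 Korobov and Subgroup Lattices

Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Throughout, $n$ is an odd prime and $\ell$ denotes a prime. Put
$$N=(n-1)/2,\qquad 1\le d\le N,\qquad m=N/d .$$
Fix $p\in\{1,2\}$. Let $\mu=1/4$ if $p=1$, and $\mu=1/12$ if $p=2$.

A vector $z\in(\mathbb F_n^\times)^d$ generates the lattice $\{kz/n \bmod 1\}$. The $p$-th power of its minimum $l_p$ toroidal distance is
$$D(z)=\min_{k\in\mathbb F_n^\times}\sum_{j=1}^d\|kz_j/n\|^p .$$
The bound of [11, Theorem 2] is $D(z)\le\mu d(1+1/n)$. We define the *deficit* $\kappa(z)\ge0$ by
$$D(z)=\mu d\Big(1+\frac1n-\kappa(z)\frac{\sqrt n}{n-1}\Big).\tag{1}$$

Let $z_a=(1,a,\dots,a^{d-1})$. The exhaustive search attains
$$D_{\rm Kor}=\max_aD(z_a),\qquad \kappa_{\rm Kor}=\min_a\kappa(z_a).$$
When $m$ is an integer, the subgroup lattice has $a=g^m$ for a primitive root $g$. We call $m$ its *index* and write $\kappa_{\rm sub}$ for its deficit. Clearly $\kappa_{\rm Kor}\le\kappa_{\rm sub}$.

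### 2.2 The distance profile

We have $\|x\|^p=\mu\big(1-\sum_{l\ge1}b_l\cos2\pi lx\big)$, where
$$b_l=\frac{8}{\pi^2l^2}\mathbf 1_{l\text{ odd}}\quad(p=1),\qquad b_l=\frac{12(-1)^{l-1}}{\pi^2l^2}\quad(p=2).$$
Thus $\sum b_l=1$, $\sum|b_l|\le2$, and $b_{jl}=b_l/j^2$ for odd $j$.

Let $G=\mathbb F_n^\times/\{\pm1\}$, a cyclic group of order $N$. Then $\kappa(z)$ is the maximum over $G$ of the *profile*
$$F(k)=\frac{n-1}{\sqrt n}\Big(\frac1n+\frac1d\sum_{j}\sum_l b_l\cos\frac{2\pi lkz_j}{n}\Big).\tag{2}$$

For a Dirichlet character $\chi$ modulo $n$, put
$$\varepsilon(\chi)=\frac1{\sqrt n}\sum_{x\ne0}\chi(x)e(x/n),\qquad \Lambda(\chi)=\sum_lb_l\chi(l),\qquad Z(\chi)=\frac1d\sum_j\chi(z_j).$$
We identify $\widehat G$ with the even characters. For nontrivial $\chi\in\widehat G$, we have $|\varepsilon(\chi)|=1$ and $\varepsilon(\bar\chi)=\overline{\varepsilon(\chi)}$.

For $x\ne0$, we have $\cos(2\pi x/n)=\frac{\sqrt n}{n-1}\sum_{\chi\in\widehat G}\varepsilon(\chi)\bar\chi(x)$. When this is inserted in (2), the trivial character cancels the constant $1/n$ together with the terms $n\mid l$. Hence
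$$F(k)=\sum_{1\ne\chi\in\widehat G}\varepsilon(\chi)\,\overline{\Lambda(\chi)Z(\chi)\chi(k)}.\tag{3}$$
In particular, $F$ has mean zero.

Finally,
$$\Lambda(\chi)=E(\chi(2))\prod_{\ell>2}\frac{1-\ell^{-2}}{1-\chi(\ell)\ell^{-2}},\tag{4}$$
where $E=1$ for $p=1$, and $E(w)=3(2-w)/(4-w)$ for $p=2$. We have $E(1)=1$, and $|E|\ge1$ on the unit circle. Therefore
$$|\Lambda(\chi)|\ge\prod_{\ell>2}\frac{1-\ell^{-2}}{1+\ell^{-2}}=\frac23.\tag{5}$$

## 3 The Optimum of the Korobov Search

We first construct good multipliers and then state how well they perform. The proofs are in the appendix.

### 3.1 Construction of the Multiplier

Let $\Psi$ be the set of generators of $\widehat G$, and let $\mathbb E_\Psi$ denote the average over it. Each $\psi\in\Psi$ determines a generator $a$ of $G$ through $\psi(a)=e(1/N)$. We represent $a$ by a primitive root.

Write $\psi(k)=e(\theta_k)$. Setting $\theta_n=0$ extends $l\mapsto\theta_l$ to a completely additive map $\mathbb N\to\mathbb R/\mathbb Z$. Consider the signed measure
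$$\nu_\psi=\frac2{\sqrt n}\sum_{k\in G}\cos(2\pi k/n)\,\delta_{\theta_k},\qquad\text{for which}\qquad\int e(rx)\,d\nu_\psi=\varepsilon(\psi^r).$$
All arcs below are half-open. With $I=[0,1/m)$, equation (2) for $z_a$ becomes
$$F(k)=m\sum_{n\nmid l}b_l\,\nu_\psi(I+\theta_k+\theta_l)+O(n^{-1/2}).\tag{6}$$

Changing the multiplier changes only the phases of the Fourier coefficients of $\nu_\psi$. Suppose that they all equalled $-1$, in analogy with uniform cyclotomy in non-prime fields [2]. Then $\nu_\psi$ would resemble $dx-\delta_0$, which gives each arc a mass at most its length. For $p=1$, equation (6) would give $F\le1+o(1)$. We realise this picture approximately.

A *target* is a real signed measure on $\mathbb R/\mathbb Z$ of total mass zero whose other Fourier coefficients all have modulus one. A *weight* is a function $W:\Psi\to[0,\infty)$ such that
$$W(\psi)=\sum_{t\in G}w_t\psi(t),\qquad\sum_t|w_t|\le1,\qquad\mathbb E_\Psi W\ge n^{-0.001}.$$
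We smooth with the Poisson kernel
$$P_R(x)=\sum_{r\in\mathbb Z}e^{-|r|/R}e(rx)=\frac{\sinh(1/R)}{\cosh(1/R)-\cos2\pi x}.$$
It is a probability density and satisfies $|P_R'|\le2\pi RP_R$.

**Theorem 1.** *Let $\eta,B>0$, let $n$ be a sufficiently large prime, and let $1\le R\le10^{-4}\log n$. For every target $\nu$ of total variation at most $B$ and every weight $W$, there is $\psi\in\Psi$ with $W(\psi)>0$ and*
$$\sup_{\text{arcs }J}|\nu_\psi(J)-(\nu*P_R)(J)|\ll_{\eta,B}R^{-1/2+\eta}.$$

By (6), the corresponding multiplier satisfies, for every $d$,
$$F(k)=\sum_lb_l\,(f*P_R)(\theta_k+\theta_l)+O_{\eta,B}(mR^{-1/2+\eta}),\qquad f(x):=m\,\nu(I+x).\tag{7}$$

### 3.2 Minimum Distance of the Best Korobov Lattice

In the next theorem, $m$ need not be an integer.

**Theorem 2.** *For every $\eta>0$,*
$$1-O(m^{-1/2})\le\kappa_{\rm Kor}\le1+O_\eta\big(m(\log n)^{-1/2+\eta}\big).$$
*One primitive root satisfies the upper bound for all $d$ and both norms. In particular, if $m\to\infty$ and $m\le(\log n)^{1/2-\eta}$, then*
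$$D_{\rm Kor}=\mu d\Big(1-\frac{1+o(1)}{\sqrt n}\Big).$$

Some upper restriction on $m$ is necessary, because $D_{\rm Kor}\to0$ for fixed $d$. For small indices, the Euler product (4) changes the constant.

**Theorem 3.** *If $m\ge2$ is an integer, then $\kappa_{\rm Kor}\ge2/3$. As $n\to\infty$,*
$$\kappa_{\rm Kor}\to\tfrac23\quad\text{if }n=4d+1,\qquad\kappa_{\rm Kor}\to\sqrt{8/15}\quad\text{if }n=6d+1\text{ with }d\text{ odd}.$$

Since $1/\sqrt3<2/3$, equation (1) and Theorems 2 and 3 give the following.

**Corollary 1.** *Let $d$ be sufficiently large, and let $n=2md+1$ be prime with $m\ge2$ an integer. For every prime $n'$ with $3n\le n'\le d(\log d)^{0.49}$, some Korobov lattice with $n'$ points has a strictly larger minimum distance than every Korobov lattice with $n$ points.*

## 4 Comparison with the Subgroup Lattice

For $m=1$, the subgroup lattice is always optimal [11, Corollary 1]. Every other fixed index behaves in the opposite way. Densities below are relative to the primes $n\equiv1\pmod{2m}$.

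**Theorem 4.** *Fix an integer $m\ge2$, and let $d=(n-1)/2m$.*

1. *Fix an odd prime $\ell$. For all sufficiently large $n$ modulo which $\ell$ is an $m$-th power, $\kappa_{\rm Kor}\le\kappa_{\rm sub}-\ell^{2-2m}$.*
2. *The primes with $\kappa_{\rm sub}=\kappa_{\rm Kor}$ have density zero.*
3. *For $\delta>0$, the primes with $\kappa_{\rm sub}<\delta\sqrt m$ have upper density $O(\delta^2)$, with an absolute constant.*

Part 1 holds because a primitive root can imitate the profile of the subgroup and then alter the Euler factor at $\ell$. This averages the profile over its shifts and lowers its maximum. Part 3 should be compared with $\kappa_{\rm Kor}\le1+o(1)$, which holds without exceptional primes.

## 5 Numerical Illustration

We convert some entries of [11, Tables 1 and 2] using (1). For $(d,n)=(100,401)$, the reported distances $24.097$ and $2.8342$ both give $\kappa_{\rm sub}\approx0.77$. This agrees with (3), which for the Legendre symbol $\chi$ gives
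$$\kappa_{\rm sub}=\Lambda(\chi)=\frac8{\pi^2}\cdot\frac9{10}\cdot\frac{25}{24}\cdot\frac{49}{48}\cdot\frac{121}{120}\cdot\frac{169}{170}\cdots\approx0.77 .$$

For $d=500$ and $p=1$, the reported distances give these values.

| $m$ | 3 | 4 | 7 | 13 | 28 |
|---|---|---|---|---|---|
| $\kappa_{\rm sub}$ | 1.4 | 1.5 | 3.6 | 4.4 | 14.8 |
| $\kappa_{\rm Kor}$ | 1.4 | 1.5 | 3.1 | 4.4 | 8.2 |

Here $m>\sqrt{\log n}$ throughout, so these sizes lie outside the asymptotic range of Theorem 2. Our results describe the limit and do not dispute the usefulness of the closed form at such sizes.

## 6 Conclusion

We determined the second-order term of the Korobov optimum when $n/d$ grows slowly, and showed that ties with the subgroup lattice have density zero at each fixed index $m\ge2$. We have not determined the optimum or the frequency of ties when $m$ is of order $\sqrt{\log n}$ or larger. This includes $m\asymp\log n$, the expected size for the first admissible primes of a typical large $d$.

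---

**Organization.** Appendices A–D prove Theorems 1–4 in order. We write $\varphi$ for Euler's function and $\tau$ for the divisor function.

## A Proof of Theorem 1

The first lemma is the one-variable argument of [13], with the dependence on the exponents made explicit.

**Lemma 1.** *Let $k\ge1$, and let $r_1,\dots,r_k$ be nonzero integers, no two of which sum to zero. Put $Q=\sum|r_i|$. For $t\in\mathbb F_n^\times$,*
$$\Big|\frac1{n-1}\sum_{\chi\bmod n}\chi(t)\prod_i\varepsilon(\chi^{r_i})\Big|\le\frac Q{\sqrt n}.$$

*Proof.* We may assume $Q<n$. By orthogonality, the average equals
$$n^{-k/2}\sum_{x\in X(\mathbb F_n)}e\Big(\frac{x_1+\dots+x_k}n\Big),\qquad X=\Big\{x\in\mathbb G_m^k:\ t\prod x_i^{r_i}=1\Big\}.$$
Let $\mathcal L$ be the Artin–Schreier sheaf, and let $\mathcal K$ be the multiplicative $!$-convolution of the objects $[r_i]_*\mathcal L[1]$. The stalk of $\mathcal K$ at $1/t$ is $R\Gamma_c(X_{\overline{\mathbb F}_n},\mathcal L(\sum x_i))[k]$.

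We use three facts from [6], over $\overline{\mathbb F}_n$.

- By Kummer induction (8.9.1), $\mathcal K$ is a translate of a hypergeometric complex. Each $r_i$ contributes all characters of order dividing $|r_i|$. They go to the upper list if $r_i>0$ and to the lower list otherwise.
- By the cancellation theorem (8.4.7), a complex with a character in both lists is an extension of the complex with that pair removed by a rank-one Kummer sheaf in degree $-1$.
- By 8.4.2, disjoint lists of sizes $(\alpha,\beta)\ne(0,0)$ give a sheaf in degree $-1$ with stalks of dimension at most $\max(\alpha,\beta)$.

A character of exact order $\max|r_i|$ occurs in only one list, so the lists do not cancel completely. Hence only $H_c^{k-1}$ can be nonzero, and its dimension is at most $Q$. By [3], its Frobenius eigenvalues have modulus at most $n^{(k-1)/2}$. The trace formula gives the claim. ∎

For $\psi\in\Psi$ and $r\ge1$, put $u_r=\varepsilon(\psi^r)$ if $N\nmid r$, and $u_r=1$ otherwise. For a finitely supported integer sequence $h$, put $u^h=\prod u_r^{h_r}$ and $|h|=\sum r|h_r|$.

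**Lemma 2.** *For $h\ne0$ and $t\in G$, we have $\mathbb E_\Psi\,\psi(t)u^h\ll|h|\,n^{-0.49}$.*

*Proof.* We may assume $|h|<N$. Then $u^h=\prod_i\varepsilon(\psi^{r_i})$, where $\sum|r_i|=|h|$ and no two $r_i$ sum to zero.

For $s\mid N$, the $s$-th powers in $\widehat G$ form a group of order $N/s$. The map $\chi\mapsto\chi^{2s}$ from all characters modulo $n$ covers this group uniformly. By Lemma 1, the sum of $\psi(t)\prod_i\varepsilon(\psi^{r_i})$ over it has modulus at most $(N/s)\cdot2s|h|/\sqrt n$.

Möbius inversion therefore bounds the required average by $2\tau(N)N|h|/(\varphi(N)\sqrt n)$. Finally, $\tau(N)N/\varphi(N)\ll n^{0.01}$. ∎

*Proof of Theorem 1.*

**Step 1: biasing the phases.** We use a positive product in the manner of a Riesz product. Let $\gamma_r=\int e(rx)\,d\nu$. Let $U_r=\gamma_re^{iY_r}$, where the $Y_r$ are independent centred Gaussians of variance $2r/R$. Define
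$$\Pi(\psi)=\prod_{r\ge1}\sum_{j\in\mathbb Z}e^{-rj^2/R}(u_r\bar\gamma_r)^j=\sum_h\pi_hu^h .$$
The $r$-th factor is the density of $U_r$ at $u_r$, so $\Pi\ge0$. Also $\pi_{-h}=\mathbb EU^h$ and $|\pi_h|\le e^{-|h|/R}$.

Using $1+|h|\le2Re^{|h|/2R}$ and $\int_0^\infty\log\coth x\,dx=\pi^2/8$, we get
$$\sum_h(1+|h|)|\pi_h|\le2R\prod_{r\ge1}\coth\frac r{4R}\le2Re^{5R}\ll n^{0.001}.$$

Define a positive measure on $\Psi$ by $\mathbb E^*(\cdot)=\mathbb E_\Psi(W\Pi\,\cdot)/\mathbb E_\Psi W$. To compute $\mathbb E^*u^h$, expand $\Pi$. The term indexed by $-h$ contributes exactly $\pi_{-h}$. In every other term, expand $W$ and apply Lemma 2. This gives
$$\mathbb E^*u^h=\mathbb EU^h+O\big((1+|h|)n^{-0.48}\big).\tag{8}$$
In particular, $\mathbb E^*1=1+o(1)$.

**Step 2: the smoothed error.** Put $\sigma=\nu_\psi-\nu*P_R$. Its total mass is $-n^{-1/2}$, and $\int e(rx)\,d\sigma=u_r-\mathbb EU_r$ for $1\le r<N$.

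Let $V$ be the Fejér kernel with coefficients $(1-|r|/H)_+$, where $H=\lceil n^{0.45}\rceil$. For $M=1,2,4,\dots$ below $H$, put
$$S_M(x)=\sum_{M\le r<2M}\Big(1-\frac rH\Big)_+\frac{u_r-\mathbb EU_r}{r}\,e(-rx).$$
Integrating the Fourier series of $\sigma*V$ over an arc $J$ gives
$$|(\sigma*V)(J)|\le n^{-1/2}+\sum_M\|S_M\|_\infty.\tag{9}$$

Fix an integer $q\ge2$ with $1/(2q)\le\eta$. Since $S_M^q$ has at most $qM$ frequencies, Cauchy–Schwarz gives
$$\|S_M\|_\infty^{2q}\le qM\int_0^1|S_M|^{2q}.$$
The integral is a sum over at most $M^{2q-1}$ tuples of frequencies. Each tuple contributes $4^q$ monomials $u^h$, with $|h|\le4qM$ and coefficients of modulus at most $M^{-2q}$. By (8), replacing $u_r$ by $U_r$ changes the expectation of the integral by $O_q(n^{-0.48})$.

The variables $U_r-\mathbb EU_r$ are independent and centred, with $L^{2q}$ norms $\ll_q\min(1,\sqrt{r/R})$. The Marcinkiewicz–Zygmund and Minkowski inequalities therefore give
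$$\mathbb E^*\int_0^1|S_M|^{2q}\ll_q\Big(\sum_{M\le r<2M}\frac{\min(1,r/R)}{r^2}\Big)^q+n^{-0.48}\ll_q\max(M,R)^{-q}+n^{-0.48}.$$
By Hölder's inequality,
$$\mathbb E^*\sum_M\|S_M\|_\infty\ll_q\sum_M\Big(\frac{M^{1/(2q)}}{\max(M,R)^{1/2}}+(Mn^{-0.48})^{1/(2q)}\Big)\ll_qR^{-1/2+\eta}.$$
Hence some $\psi$ with $W(\psi)>0$ makes the right side of (9) $O_\eta(R^{-1/2+\eta})$.

**Step 3: removing the smoothing.** By [12, Corollary 19], a primitive root $a$ satisfies
$$\Big|\sum_{j=1}^Le(ka^j/n)\Big|\ll n^{1/4}L^{3/8}\qquad(k\ne0,\ L<n^{2/3}).$$
Thus $|\nu_\psi(J)|\ll n^{-1/40}$ for arcs of length at most $n^{-0.4}$. Since $P_R\ll R$, also $|\sigma(J)|\ll_Bn^{-1/40}$ for these arcs.

Let $\Delta=\sup_J|\sigma(J)|$ over all arcs. The function $\mathbf 1_J-\mathbf 1_{J-y}$ is a difference of indicators of two arcs of length $\|y\|$. The mass of $V$ on $\|y\|>n^{-0.4}$ is $O(n^{-0.05})$. Hence
$$|\sigma(J)-(\sigma*V)(J)|\le O_B(n^{-1/40})+O(n^{-0.05}\Delta).$$
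Take the supremum over $J$ and absorb the last term. This gives $\Delta\ll_{\eta,B}R^{-1/2+\eta}$. ∎

## B Proof of Theorem 2

**Lower bound.** Let $a$ be any multiplier and put $\kappa=\kappa(z_a)$. By (3),
$$A(t):=\frac1N\sum_{k\in G}F(k)F(tk)=\sum_{\chi\ne1}|\Lambda(\chi)Z(\chi)|^2\chi(t).$$
We use positivity as in the Delsarte and Hoffman bounds. Averaging $(\kappa-F(k))(\kappa-F(tk))\ge0$ over $k$ gives
$$\kappa^2\ge-A(t)\qquad(t\in G).\tag{10}$$

Restoring the trivial character and applying orthogonality, we find
$$A(t)+(1-n^{-2})^2=\frac N{d^2}\sum_{n\nmid ll'}b_lb_{l'}\,\#\{0\le j,j'<d:\ tla^j=l'a^{j'}\text{ in }G\}.$$

We may assume $m\ge4$. Put $L=\lfloor\sqrt m/2\rfloor$. The terms with $l,l'\le L$ vanish outside a set of at most $2dL^2\le N/2$ values of $t$. For each pair $(l,l')$, the counts sum to $d^2$ over all $t$. So the average of the right side over the remaining $t$ is at most
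$$2\sum_{\max(l,l')>L}|b_lb_{l'}|\ll m^{-1/2}.$$
By (10), $\kappa^2\ge1-O(m^{-1/2})$, which gives the lower bound.

**Upper bound.** We may assume that $n$ is large. Take
$$R=10^{-4}\log n,\qquad\nu=dx-\delta_0,\qquad\delta=\frac1{\log n},\qquad W=\Big(1-\frac{\|\theta_2\|}{2\delta}\Big)_+ .$$

We check that $W$ is a weight. The triangular function has nonnegative Fourier coefficients with sum one, and $e(j\theta_2)=\psi(2^j)$. Let $s$ be the order of $2$ in $G$. Since $2^s\ge n-1$, we have $s\ge\log n$.

As $\psi$ varies, $\theta_2$ is uniform on the reduced fractions with denominator $s$. The number of these in $(0,\delta]$ is at least $1$, and at least $\delta\varphi(s)-\tau(s)$ by inclusion–exclusion. It is therefore at least $\delta\varphi(s)/(1+\tau(s))$. Hence
$$\mathbb E_\Psi W\ge\frac{\delta}{2+2\tau(s)}\ge n^{-0.001}.$$

Theorem 1 now gives a character $\psi$, independent of $d$ and $p$, that satisfies (7) and $\|\theta_2\|<2\delta$. For our target, $f\le1$. The main term of (7) equals
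$$1-\big((1-f)*K\big)(\theta_k),\qquad K(x)=\sum_lb_lP_R(x+\theta_l).$$
It suffices to show that $K\ge0$. This is clear for $p=1$. For $p=2$, the function $K$ is a positive combination of translates of
$$P_R(x)-\sum_{j\ge1}4^{-j}P_R(x+j\theta_2).$$
From $|P_R'|\le2\pi RP_R$ we get $P_R(x+j\theta_2)\le e^{4\pi R\delta j}P_R(x)\le2^jP_R(x)$. Hence this function is nonnegative.

The last assertion of the theorem follows from (1), on using the upper bound with $\eta/2$. ∎

## C Proof of Theorem 3

Fix an integer $m\ge2$. A *model* consists of unimodular numbers $\gamma_1,\dots,\gamma_{m-1}$ with $\gamma_{m-r}=\bar\gamma_r$, and a completely additive map $\phi:\mathbb N\to\mathbb Z/m$. Its profile is
$$\Phi(c)=\sum_lb_l\sum_{r=1}^{m-1}\gamma_r\,e\Big(-\frac{r(c+\phi_l)}m\Big),\qquad c\in\mathbb Z/m .$$
This function is real and has mean zero.

**Lemma 3.** *As $n=2md+1\to\infty$, we have $\kappa_{\rm Kor}\le\max\Phi+o(1)$, uniformly over all models.*

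*Proof.* Put $\gamma_0=-1$ and
$$\nu=dx+\sum_{c\bmod m}\beta_c\delta_{c/m},\qquad\beta_c=\frac1m\sum_{r=0}^{m-1}\gamma_re(-rc/m).$$
This is a target of total variation at most $m+1$.

If $c/m$ is the unique multiple of $1/m$ in $I+x$, then $f(x)=1+m\beta_c$. Hence $\sum_lb_lf(x+\phi_l/m)=\Phi(c)$. Convolving with $P_R$ gives, for every $x$,
$$\sum_lb_l(f*P_R)(x+\phi_l/m)\le\max\Phi.\tag{11}$$

Fix $R\ge1$. The function $f*P_R$ is bounded by $m$ and has Lipschitz constant at most $2\pi Rm$. So there are $L$ and $\delta<1/2$, depending only on $m$ and $R$, with the following property. If $\|\theta_\ell-\phi_\ell/m\|<\delta$ for all primes $\ell\le L$, then replacing each $\phi_l/m$ by $\theta_l$ changes the left side of (11) by at most $1/R$.

Take
$$W=\prod_{\ell\le L}\big(1-\|\theta_\ell-\phi_\ell/m\|/\delta\big)_+ .$$
It expands in the values $\psi(t)$ at positive rationals $t$. The moduli of the coefficients sum to one and do not depend on the model.

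For a fixed positive rational $t\ne1$, the order $s$ of $t$ in $G$ tends to infinity with $n$, and $|\mathbb E_\Psi\psi(t)|\le1/\varphi(s)$. By dominated convergence, $\mathbb E_\Psi W\to\prod_{\ell\le L}\delta>0$, uniformly in the model. Thus $W$ is a weight for large $n$.

Now (7) and (11) give $\kappa_{\rm Kor}\le\max\Phi+O_m(R^{-1/4})$ for large $n$. Since $R$ was arbitrary, the lemma follows. ∎

We will use the identity
$$\prod_{\ell>2}\frac{1-\ell^{-2}}{\sqrt{1+\ell^{-2}+\ell^{-4}}}=\Big(\frac8{\pi^2}\Big)^{3/2}\Big(\frac{\pi^6}{960}\Big)^{1/2}=\sqrt{\frac8{15}}.\tag{12}$$

**Upper bounds.** Let $m\in\{2,3\}$. Put $\lambda=2/3$ if $m=2$, and $\lambda=\sqrt{8/15}$ if $m=3$. Take $\phi_2=0$, and $\phi_\ell=1$ for odd $\ell$.

By the Euler product, (5) and (12), the numbers $\Lambda_r=\sum_lb_le(r\phi_l/m)$ have modulus $\lambda$ for $0<r<m$. Choose $\gamma_r=-\Lambda_r/\lambda$. Then $\Phi(c)=-\lambda\sum_{r=1}^{m-1}e(-rc/m)$, whose maximum is $\lambda$. Lemma 3 gives $\kappa_{\rm Kor}\le\lambda+o(1)$.

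**The lower bound $2/3$.** Let $a$ be any multiplier and put $\kappa=\kappa(z_a)$.

Suppose first that $a$ does not generate $G$. Then some $\chi\ne1$ has $\chi(a)=1$, so $Z(\chi)=1$. The Fourier coefficients of the nonnegative function $\kappa-F$ are bounded by its mean. Thus
$$\kappa\ge|\Lambda(\chi)|\qquad\text{for every such }\chi.\tag{13}$$

Suppose next that $a$ generates $G$. The $m$ sets $a^{id}\{1,a,\dots,a^{d-1}\}$, for $0\le i<m$, partition $G$. Hence $\sum_iF(a^{id}k)=0$, and so $\sum_{i=1}^{m-1}A(a^{id})=-A(1)$. By (10),
$$\kappa^2\ge\frac{A(1)}{m-1}=\sum_{\chi\ne1}\omega_\chi|\Lambda(\chi)|^2,\qquad\omega_\chi=\frac{|Z(\chi)|^2}{m-1}.\tag{14}$$
Parseval's identity gives $\sum_{\chi\ne1}\omega_\chi=1$.

In both cases, (5) yields $\kappa\ge2/3$.

**The lower bound for $m=3$ and odd $d$.** For an odd prime $\ell$, write $x=\ell^{-2}$.

Suppose that $a$ does not generate $G$. Since $N$ is odd, some $\chi$ of odd prime order $s$ has $\chi(a)=1$. We have
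$$\prod_{j=1}^{s-1}|1-\chi^j(\ell)x|\le1+x+\dots+x^{s-1}\le(1+x+x^2)^{(s-1)/2}.$$
Taking the geometric mean of (13) over $\chi,\dots,\chi^{s-1}$ and using (12) gives $\kappa\ge\sqrt{8/15}$.

Suppose that $a$ generates $G$. By (14) and Jensen's inequality, $\log\kappa\ge\sum\omega_\chi\log|\Lambda(\chi)|$. By (4) and (12), it suffices to prove, for each odd $\ell$, that
$$\sum_{j\ge1}\frac{x^j}j\sum_{\chi\ne1}\omega_\chi\chi(\ell^j)\ge-\tfrac12\log(1+x+x^2).$$
This is trivial for $\ell=n$. Otherwise write $\ell=a^{N\theta}$ in $G$. By orthogonality, the inner sum equals $(3T(j\theta)-1)/2$, where $T(y)=(1-3\|y\|)_+$. The claim becomes
$$\sum_{j\ge1}\frac{x^j}jT(j\theta)\ge\sum_{3\mid j}\frac{x^j}j .$$

By symmetry, take $\theta=\frac13+y\in[0,\frac12]$. If $y\le0$, then $T(\theta)=3|y|$. If $y\ge0$, then $T(2\theta)=6y$. So the terms $j=1,2$ contribute at least $3x^2|y|$.

For $3\mid j$, we have $T(j\theta)\ge1-3j|y|$. These terms fall short of the right side by at most $3|y|x^3/(1-x^3)\le3x^2|y|$. All other terms are nonnegative, and the claim follows. ∎

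## D Proof of Theorem 4

The coordinates of the subgroup vector run through the subgroup of index $m$ in $G$. Let $\chi\in\widehat G$ have order $m$. By (3), the profile of the subgroup lattice is
$$F(k)=\sum_{n\nmid l}b_l\,\Gamma(lk),\qquad\Gamma(k)=\sum_{r=1}^{m-1}\varepsilon(\chi^r)\bar\chi^r(k).\tag{15}$$

**Part 1.** Consider the model with $\gamma_r=\varepsilon(\chi^r)$, $\phi_n=0$, and $\chi(l)=e(\phi_l/m)$ for $n\nmid l$. By (15), its profile $\Phi$ has maximum $\kappa_0=\kappa_{\rm sub}+O(mn^{-2})$.

Since $\ell$ is an $m$-th power modulo $n$, we have $\phi_\ell=0$. Form a second model by changing $\phi_\ell$ to $1$ and keeping the values at all other primes. Because $b_{\ell^jl}=\ell^{-2j}b_l$, its profile is
$$\Phi'(c)=(1-\ell^{-2})\sum_{j\ge0}\ell^{-2j}\Phi(c+j).$$
The numbers $\kappa_0-\Phi(c+j)$ are nonnegative, and their sum over $0\le j<m$ is $m\kappa_0$. Hence, for every $c$,
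$$\kappa_0-\Phi'(c)\ge(1-\ell^{-2})\,\ell^{2-2m}\,m\kappa_0\ge\Big(\frac{32}{27}-o(1)\Big)\ell^{2-2m}.$$
Here we used $\ell\ge3$, $m\ge2$ and $\kappa_{\rm sub}\ge2/3$. Applying Lemma 3 to $\Phi'$ proves Part 1.

**Part 2.** Take distinct primes $\ell_1,\dots,\ell_J$ not dividing $2m$, and let $\zeta=e(1/(2m))$. These primes are unramified in $\mathbb Q(\zeta)$. By Kummer theory, their $m$-th roots generate an extension of $\mathbb Q(\zeta)$ with group $(\mathbb Z/m)^J$.

By Chebotarev's theorem, the primes $n\equiv1\pmod{2m}$ modulo which no $\ell_i$ is an $m$-th power have relative density $(1-1/m)^J$. By Part 1, this set contains all but finitely many ties. Letting $J\to\infty$ proves Part 2.

**Part 3.** We use norms for the uniform probability measure on $G$. Since $F$ has mean zero, $\|F\|_1\le2\kappa_{\rm sub}$. By (3) and (5), $\|F\|_2^2\ge\frac49(m-1)$. By (15), $\|F\|_4\le2\|\Gamma\|_4$. Hölder's inequality $\|F\|_2^6\le\|F\|_1^2\|F\|_4^4$ then shows that
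$$\kappa_{\rm sub}<\delta\sqrt m\quad\Longrightarrow\quad\|\Gamma\|_4^4\gg m^2/\delta^2.\tag{16}$$

On the other hand,
$$\|\Gamma\|_4^4=\sum_{\substack{0<r_1,\dots,r_4<m\\ m\mid r_1+\dots+r_4}}\ \prod_{i=1}^4\varepsilon(\chi^{r_i}).$$
This sum does not depend on the choice of $\chi$. Take $\chi$ to be the $m$-th power residue symbol at a prime of $\mathbb Q(\zeta)$ above $n$.

By Weil [15], each summand is then the value of a unitary Hecke character at that prime. Its infinity type is nontrivial unless the fractional parts satisfy $\sum_i\{tr_i/m\}=2$ for every $t$ coprime to $m$. When it is nontrivial, Hecke's equidistribution theorem shows that the summand has mean zero over primes.

The exceptional quadruples index the primitive Hodge classes of the complex Fermat surface of degree $m$. By Shioda [14] and Aoki [1], there are $3m^2+O(m)$ of them. Hence the average of $\|\Gamma\|_4^4$ over primes $n\le X$ with $n\equiv1\pmod{2m}$ has upper limit $O(m^2)$ as $X\to\infty$. Markov's inequality and (16) prove Part 3. ∎
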